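# A SHORT PROOF OF STRONG SELECTION CONSISTENCY FOR PSEUDO-LIKELIHOOD BASED BAYESIAN VECTOR AUTOREGRESSIVE MODELS

Claude

*Autonomous unpublished manuscript*

Sparse vector autoregressive (VAR) models describe which members of a large collection of time series help to predict which others. Ghosh, Khare and Michailidis (2021) proved that a spike-and-slab prior, combined with a pseudo-likelihood that ignores the correlations between the errors, recovers this structure. The pseudo-posterior probability of the true sparsity pattern tends to one, even if the dimension is almost exponential in the sample size.

We give a short, self-contained proof of their theorem under the same assumptions. It uses one concentration bound, on the individual entries of a Gram matrix. Small models are treated by a single inequality, whether they underfit, overfit or do both. Large models are treated by a martingale identity.

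The proof also shows that the extra prior penalty on large models is unnecessary, so the theorem extends to independent Bernoulli inclusion indicators.

*MSC2020 subject classifications.* 62M10, 62F15, 62J07.

*Key words and phrases.* Vector autoregression, spike-and-slab prior, pseudo-likelihood, strong selection consistency, likelihood ratio martingale.

## 1. Introduction

Economists, geneticists and neuroscientists often record many more series than time points, and wish to learn how these series drive one another. Vector autoregressions are a standard tool for this purpose (Lütkepohl (2005)), and in high dimensions they are usually assumed to be sparse. Guarantees for the lasso in this setting were obtained by Basu and Michailidis (2015) and Kock and Callot (2015).

On the Bayesian side, a natural goal is *strong selection consistency*, meaning that the posterior probability of the true model tends to one. For linear regression with independent errors, results of this kind are due to Narisetty and He (2014), Castillo, Schmidt-Hieber and van der Vaart (2015), Yang, Wainwright and Jordan (2016) and Rossell (2022), among others. More recent work treats generalized linear models (Li and Lu (2026)), and serially correlated errors that are independent of the predictors (Chakraborty, Khare and Michailidis (2024)).

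In a VAR, the predictors are themselves functions of the errors. The centered $p$-dimensional Gaussian model with $d$ lags is

$$X^t=\sum_{j=1}^d \mathbf A_jX^{t-j}+\varepsilon^t,\qquad \varepsilon^t\overset{\text{i.i.d.}}{\sim}\mathcal N_p(0,\boldsymbol\Sigma). \tag{1}$$

Let $\tilde X^t=((X^t)',\dots,(X^{t-d+1})')'$. Given data $\mathcal Y=(X^0,\dots,X^{n+d-1})$, let $\mathbf Y$, $\mathbf X$ and $\mathbf E$ have rows $(X^t)'$, $(\tilde X^{t-1})'$ and $(\varepsilon^t)'$ for $d\le t\le n+d-1$. Then

$$\mathbf Y=\mathbf X\boldsymbol\Phi+\mathbf E,\qquad \boldsymbol\Phi=[\mathbf A_1\ \cdots\ \mathbf A_d]'.$$

Ghosh, Khare and Michailidis (2021), henceforth GKM, established strong selection consistency for this model in their Theorem 4.1. We know of no other proof of that theorem. Their argument works on the intersection of four events, one of which controls in spectral norm the Gram matrices of all submodels up to a large size. Bayes factors are then bounded in three lemmas, proved in a supplement, according to whether the candidate model is contained in the true one, contains it, or neither. The last lemma has further subcases.

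The present paper gives a simpler proof, based on three observations.

1. The assumptions force the true model to be so sparse that *entrywise* concentration of the Gram matrix suffices.
2. The residual sum of squares of a candidate can be compared directly with the squared norm of the noise. Nested fits never have to be compared, so the inclusion relations between models play no role.
3. Each equation's factor in the pseudo-likelihood is a product of correctly specified conditional densities. Its likelihood ratio therefore has mean one, which disposes of large models without any information on their design matrices.

Sections 2 and 3 describe the process and the Bayesian model. Section 4 states the theorem and discusses the origins of the techniques. The Appendix contains the complete proof.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\max}$ for the largest absolute entry. For an index set $m$, $|m|$ is its size, $b_m$ is the corresponding subvector of $b$, and $\mathbf X_m$ consists of the corresponding columns of $\mathbf X$. The symbol $\triangle$ denotes symmetric difference. An empty determinant equals one.

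## 2. Model formulation

**2.1. Preliminaries: Stable VAR processes.** Model (1) has the companion form $\tilde X^t=\tilde{\mathbf A}\tilde X^{t-1}+\mathbf J\varepsilon^t$, where

$$\tilde{\mathbf A}=\begin{bmatrix}\mathbf A_1\ \cdots\ \mathbf A_{d-1}&\mathbf A_d\\ \mathbf I_{(d-1)p}&\mathbf O\end{bmatrix},\qquad \mathbf J=\begin{bmatrix}\mathbf I_p\\ \mathbf O\end{bmatrix}.$$

As in GKM, the process is stable and stationary. That is, $\tilde{\mathbf A}$ has spectral radius less than one and $\tilde X^t=\sum_{j\ge0}\tilde{\mathbf A}^j\mathbf J\varepsilon^{t-j}$. Let $\mathbf C_X=\operatorname{Cov}(\tilde X^t)$. Let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest squared singular values of $\mathbf I-\tilde{\mathbf A}e^{-\mathrm i\theta}$ as $\theta$ ranges over $[-\pi,\pi]$, and put

$$B=4\pi\lambda_{\max}(\boldsymbol\Sigma)\,\frac{1+\mu_{\max}}{\mu_{\min}}.$$

## 3. The Bayesian VAR model and its pseudo-posterior

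Let $y_i$ and $\phi_i$ be the $i$th columns of $\mathbf Y$ and $\boldsymbol\Phi$. The pseudo-likelihood of GKM is $\prod_{i=1}^p\ell_i(\phi_i,\sigma_i^2)$, where

$$\ell_i(b,\sigma^2)=(2\pi\sigma^2)^{-n/2}\exp\{-\|y_i-\mathbf Xb\|^2/(2\sigma^2)\}.$$

The *activity graph* $\mathcal G=(m_1,\dots,m_p)$ lists the supports $m_i\subseteq\{1,\dots,dp\}$ of the columns of $\boldsymbol\Phi$. Under the prior, the $p$ equations are independent. The support $m_i$ has probability proportional to

$$\rho(m)=\begin{cases}q_1^{|m|}(1-q_1)^{dp-|m|},&|m|<M,\\ q_2^{|m|}(1-q_2)^{dp-|m|},&|m|\ge M.\end{cases}$$

Independently, $\sigma_i^2$ has the inverse gamma distribution $\nu_i$ with parameters $(\alpha_i,\beta_i/2)$. Given $m_i$ and $\sigma_i^2$, the active coefficients are i.i.d. $\mathcal N(0,\tau^2\sigma_i^2)$.

Fix an equation and drop the index $i$. Let $f_m$ be the integral of $\ell$ against the prior given the support $m$. Gaussian integration gives

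$$f_m=D_m^{-1/2}\int(2\pi\sigma^2)^{-n/2}e^{-Q_m/(2\sigma^2)}\,\nu(d\sigma^2)\ \propto\ D_m^{-1/2}(\beta+Q_m)^{-(n/2+\alpha)}. \tag{2}$$

Here the constant of proportionality does not depend on $m$, $D_m=\det(\mathbf I+\tau^2\mathbf X_m'\mathbf X_m)$, and

$$Q_m=y'(\mathbf I+\tau^2\mathbf X_m\mathbf X_m')^{-1}y=\min_{\operatorname{supp}(b)\subseteq m}\big\{\|y-\mathbf Xb\|^2+\|b\|^2/\tau^2\big\}. \tag{3}$$

Under the pseudo-posterior $\pi_{\rm pseudo}(\cdot\mid\mathcal Y)$, the supports are independent, and each has probabilities proportional to $\rho(m)f_m$. This is formula (15) of GKM.

## 4. Theoretical results

The data come from (1) with true parameters $\boldsymbol\Phi_0$ and $\boldsymbol\Sigma$, which may depend on $n$. Their law is $\mathbb P_0$, the true graph is $\mathcal G_0$, and the quantities of Section 2 are evaluated at the truth. Let $k$ be *one plus* the largest number of nonzero entries in a column of $\boldsymbol\Phi_0$. Let $s$ be the smallest absolute value of a nonzero entry, with $s=\infty$ if there is none. The assumptions are those of GKM.

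**ASSUMPTION A1.** $\dfrac{1+\mu_{\max}}{\mu_{\min}}\sqrt{\dfrac{k\log(dp)}{n}}\to0$.

**ASSUMPTION A2.** There are positive constants $\lambda_1,\lambda_2,\sigma_{\min},\sigma_{\max}$ such that $\lambda_{\min}(\mathbf C_X)>\lambda_1$, the principal submatrices of $\mathbf C_X$ of order at most $k$ have norm at most $\lambda_2$, and the eigenvalues of $\boldsymbol\Sigma$ lie in $(\sigma_{\min},\sigma_{\max})$.

**ASSUMPTION A3.** For large $n$, and with a universal constant $c>0$,

$$q_1=(dp^2)^{-8B^2k/(\sigma_{\min}\lambda_1)},\qquad q_2=q_1^{(\log n)^{3/2}},$$

$$M=\frac{c\min(\sigma_{\min}/4,1)\min(\lambda_1^2/4,1)}{16B^2}\,\frac{n}{\log(dp)}.$$

**ASSUMPTION A4.** $\dfrac{B^2k\log(dp)+\log n}{ns^2}\to0$.

GKM let the dimension increase with $n$ and treat the remaining hyperparameters as constants. Accordingly, $dp\to\infty$, $\tau^2$ is fixed, and all $\alpha_i,\beta_i$ lie in a fixed compact subset of $(0,\infty)$.

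**THEOREM 4.1 (Strong selection consistency).** *Under Assumptions A1–A4,*

$$\pi_{\rm pseudo}(\mathcal G=\mathcal G_0\mid\mathcal Y)\xrightarrow{\ \mathbb P_0\ }1.$$

*Consequently, $\mathcal G_0$ is the pseudo-posterior mode with probability tending to one. The same conclusions hold if the values of $M$ and $q_2$ in Assumption A3 are replaced by any $M\ge k$ and $0\le q_2\le q_1$.*

The first two assertions are Theorem 4.1 of GKM. The last includes $q_2=q_1$, for which the inclusion indicators are i.i.d. Bernoulli, and $q_2=0$, for which the prior is truncated.

**REMARK 4.2.** The result does not depend on our reading of the conventions of GKM. It suffices that $dp\ge2$, which Assumption A3 needs in order to make sense, and that the $\alpha_i,\beta_i$ are positive and uniformly bounded above. See Section A.2.

We now outline the proof and indicate what it borrows. The aim is to show that, on one event of high probability, each wrongly included or omitted variable costs a factor $\sqrt{q_1}$ in expected posterior odds. The binomial theorem then sums over all models. Measuring errors by Hamming distance follows Corollary A.4 of GKM, and summing expectations model by model is the approach of Rossell (2022).

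Lemma A.1 supplies the event. It applies the spectral argument of Basu and Michailidis (2015) once, to predictors and errors together. Lemma A.2 treats small models by expanding the squared loss about the true coefficient. This step, and the passage from entrywise bounds to eigenvalue bounds, are familiar from lasso theory (Bühlmann and van de Geer (2011), Kock and Callot (2015)). Entrywise bounds ordinarily require a stronger sparsity condition than Assumption A1, but (5) below shows that this condition already follows from the assumptions of GKM.

Lemma A.3 treats large models. Pairing a mean-one likelihood ratio with a lower bound on the marginal likelihood goes back to Schwartz (1965). Castillo, Schmidt-Hieber and van der Vaart (2015) and Yang, Wainwright and Jordan (2016) use this device to exclude large regression models. The latter's division into small and large models is the closest precedent for ours. The device applies here because each $\ell_i$ is a partial likelihood in the sense of Cox (1975), although their product is in general misspecified.

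## APPENDIX: PROOF OF THEOREM 4.1

We use the following notation.

- For a fixed equation $i$, $\phi$ is the true coefficient vector, $S$ is its support, $\xi$ is the $i$th column of $\mathbf E$, and $\sigma_0^2=\boldsymbol\Sigma_{ii}$. Thus $y=\mathbf X\phi+\xi$ and $|S|\le k-1$.
- For a candidate support $m$, we write $U=m\cup S$.
- We set $\eta=B\sqrt{\log(dp)/n}$ and $L=\log(1/q_1)$.
- $K$ is a positive constant that may change between occurrences. Inequalities are asserted for all large $n$. Constants, thresholds for $n$ and $o(\cdot)$ terms are uniform in $i$ and $m$.

Assumptions A1 and A2 give $k\eta^2\to0$. The $M$ of Assumption A3 is a constant multiple of $\eta^{-2}$, so that assumption implies $M\ge k$ and $q_2\le q_1$. We use nothing else about $M$ and $q_2$.

By stationarity,

$$\lambda_1\|\phi\|^2\le\phi'\mathbf C_X\phi\le\operatorname{Var}(X^t_i)\le\lambda_2. \tag{4}$$

Applied to the densest column, this gives $k-1\le\lambda_2/(\lambda_1s^2)$. Hence, by Assumption A4,

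$$(k\eta)^2\le k\eta^2+\frac{\lambda_2}{\lambda_1}\,\frac{k\eta^2}{s^2}\longrightarrow0. \tag{5}$$

Let $\mathbf W=[\mathbf X\ \ \mathbf E]$. Since $\varepsilon^t$ is independent of $\tilde X^{t-1}$, each row of $\mathbf W$ has the block diagonal covariance matrix $\boldsymbol\Omega=\operatorname{diag}(\mathbf C_X,\boldsymbol\Sigma)$. Define

$$\mathcal E(\delta)=\big\{\|\mathbf W'\mathbf W/n-\boldsymbol\Omega\|_{\max}\le\delta\big\}.$$

**LEMMA A.1.** *We have $B\ge\max(\lambda_1,\sigma_{\min})$. For $0<\delta\le\lambda_1$,*

$$\mathbb P_0(\mathcal E(\delta)^c)\le8(dp)^2\exp(-2\pi^2n\delta^2/B^2).$$

*In particular, $\mathbb P_0(\mathcal E(\eta)^c)\le8(dp)^{-17}$.*

PROOF. Let $w=(w_1',w_2')'$ be a unit vector. The entries of $\mathbf Ww$ are consecutive values of the stationary Gaussian sequence $w_1'\tilde X^{t-1}+w_2'\varepsilon^t$. This sequence is obtained from $(\varepsilon^t)$ by a filter with transfer function

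$$e^{-\mathrm i\theta}w_1'(\mathbf I-\tilde{\mathbf A}e^{-\mathrm i\theta})^{-1}\mathbf J+w_2',$$

whose squared norm is at most $(\|w_1\|\mu_{\min}^{-1/2}+\|w_2\|)^2\le1+1/\mu_{\min}$. Its spectral density $\psi$ therefore satisfies

$$2\pi\psi\le\lambda_{\max}(\boldsymbol\Sigma)(1+1/\mu_{\min})\le\kappa:=B/(4\pi).$$

For $a\in\mathbb R^n$, it follows that $\operatorname{Var}(a'\mathbf Ww)=\int_{-\pi}^{\pi}|\sum_ta_te^{\mathrm it\theta}|^2\psi(\theta)\,d\theta\le\kappa\|a\|^2$. So the eigenvalues $\gamma_1,\dots,\gamma_n$ of $\operatorname{Cov}(\mathbf Ww)$ lie in $[0,\kappa]$. Their average is $w'\boldsymbol\Omega w$. As $w$ is arbitrary, $\kappa\ge\|\boldsymbol\Omega\|\ge\max(\lambda_1,\sigma_{\min})$.

Now $\|\mathbf Ww\|^2-nw'\boldsymbol\Omega w$ is distributed as $\sum_j\gamma_j(\zeta_j^2-1)$ with i.i.d. standard normal $\zeta_j$. For $|r|\le1/4$,

$$\mathbb Ee^{r(\zeta_j^2-1)}=e^{-r}(1-2r)^{-1/2}\le e^{2r^2}.$$

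Let $\mathbf H=\mathbf W'\mathbf W/n-\boldsymbol\Omega$. Chernoff's bound with parameters $\pm\delta/(4\kappa^2)$, which are admissible since $\delta\le\kappa$, gives

$$\mathbb P_0(|w'\mathbf Hw|>\delta)\le2e^{-n\delta^2/(8\kappa^2)}.$$

Take a union bound over the coordinate vectors $e_j$ and the vectors $w_\pm=(e_j\pm e_l)/\sqrt2$ with $j<l$. There are $(dp+p)^2\le4(dp)^2$ of them. The result follows because $2\mathbf H_{jl}=w_+'\mathbf Hw_+-w_-'\mathbf Hw_-$. □

In the next two lemmas, $\delta=\delta_n$ is any positive sequence tending to zero. On $\mathcal E(\delta)$, every column of $\mathbf X$ has squared norm at most $Kn$. Hadamard's inequality, the choice $b=\phi$ in (3), and the definition of the event give, respectively,

$$D_S\le(Kn)^{|S|},\qquad Q_S\le\|\xi\|^2+\|\phi\|^2/\tau^2,\qquad\|\xi\|^2=n(\sigma_0^2+o(1)). \tag{6}$$

The first of the two lemmas covers all small models at once.

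**LEMMA A.2.** *On $\mathcal E(\delta)$, every $m\ne S$ with $|U|\delta\le\lambda_1/4$ satisfies*

$$\log\frac{f_m}{f_S}\le\frac{|S|-|m|}{2}\log n+K|U|+\frac{3\|\mathbf X_U'\xi\|^2}{n\sigma_{\min}\lambda_1}-\frac{n\|\phi_{S\setminus m}\|^2}{K}. \tag{7}$$

PROOF. A matrix of order $|U|$ with entries bounded by $\delta$ has norm at most $|U|\delta$. Hence $\lambda_{\min}(\mathbf X_U'\mathbf X_U)\ge3n\lambda_1/4$. In particular $D_m\ge(n/K)^{|m|}$, so by (6),

$$\tfrac12\log(D_S/D_m)\le\tfrac12(|S|-|m|)\log n+K|U|. \tag{8}$$

Put $g=\|\mathbf X_U'\xi\|^2/(n\lambda_1)$. Since $\boldsymbol\Omega$ is block diagonal, $g\le n|U|\delta^2/\lambda_1\le n\delta/4$. If $b$ is supported in $m$, then $v=b-\phi$ is supported in $U$ and $\|v\|\ge\|\phi_{S\setminus m}\|$. Therefore

$$\begin{aligned}\|y-\mathbf Xb\|^2=\|\xi-\mathbf Xv\|^2&\ge\|\xi\|^2-2\|\mathbf X_U'\xi\|\,\|v\|+\tfrac34n\lambda_1\|v\|^2\\&\ge\|\xi\|^2-2g+\tfrac14n\lambda_1\|\phi_{S\setminus m}\|^2,\end{aligned}$$

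where we used $2\|\mathbf X_U'\xi\|\|v\|\le2g+n\lambda_1\|v\|^2/2$. By (3), the last line is a lower bound for $Q_m$.

Let $T=\beta+\|\xi\|^2+\|\phi\|^2/\tau^2$. By (4) and (6), $\beta+Q_S\le T=n(\sigma_0^2+o(1))$. Thus

$$\frac{\beta+Q_m}{\beta+Q_S}\ge1+x-z\ge(1+x)(1-z),$$

where

$$x=\frac{n\lambda_1\|\phi_{S\setminus m}\|^2}{4T}\le K,\qquad z=\frac{2g+\|\phi\|^2/\tau^2}{T}=o(1).$$

Consequently $\log(1+x)\ge x/K$ and $\log(1-z)\ge-2z$. Since $(n+2\alpha)/T\le3/(2\sigma_{\min})$, we obtain

$$-\Big(\frac n2+\alpha\Big)\log\frac{\beta+Q_m}{\beta+Q_S}\le\frac{3g}{\sigma_{\min}}+K-\frac{n\|\phi_{S\setminus m}\|^2}{K}.$$

Add (8), and use (2) and $|U|\ge1$. □

The second lemma is cruder, but it holds for models of every size.

**LEMMA A.3.** *For every $m$, $\ \mathbb E_0[1_{\mathcal E(\delta)}\,f_m/f_S]\le(Kn)^k$.*

PROOF. Let $\ell_0=\ell(\phi,\sigma_0^2)$. Given the past of all $p$ series, $X_i^t$ has the law $\mathcal N(\phi'\tilde X^{t-1},\sigma_0^2)$, whatever the off-diagonal entries of $\boldsymbol\Sigma$. For fixed $(b,\sigma^2)$, the ratio $\ell(b,\sigma^2)/\ell_0$ is a product over $t$. Its $t$th factor is the $\mathcal N(b'\tilde X^{t-1},\sigma^2)$ density divided by the true conditional density, both evaluated at $X_i^t$. Each factor has conditional mean one given the past, so the product has mean one. Integrating over the prior gives

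$$\mathbb E_0[f_m/\ell_0]=1. \tag{9}$$

To bound $f_S$ from below, restrict the integral in (2) to $\sigma_0^2\le\sigma^2\le(1+1/n)\sigma_0^2$. This interval has $\nu$-mass at least $1/(Kn)$. On $\mathcal E(\delta)$, by (4) and (6), the integrand there is at least

$$e^{-1/2}(2\pi\sigma_0^2)^{-n/2}e^{-Q_S/(2\sigma_0^2)}\ge\ell_0/K.$$

Hence $f_S\ge\ell_0D_S^{-1/2}/(Kn)\ge\ell_0(Kn)^{-k}$ on this event, because $|S|/2+1\le k$. Combine this with (9). □

Let $O_m=\rho(m)f_m/\{\rho(S)f_S\}$ be the posterior odds of $m$ against $S$. The lower bound on $B$ in Lemma A.1 gives $q_1\le(dp^2)^{-8}$. Since $|S|<M$, we have $\rho(S)\ge q_1^{|S|}(1-dp\,q_1)\ge q_1^{|S|}/2$. Since $q_2\le q_1$, we also have $\rho(m)\le q_1^{|m|}$. Thus

$$O_m\le2q_1^{|m|-|S|}f_m/f_S. \tag{10}$$

**COROLLARY A.4.** *For every $m\ne S$, $\ \mathbb E_0[1_{\mathcal E(\eta)}O_m]\le2q_1^{|m\triangle S|/2}$.*

PROOF. Write $a_+=|m\setminus S|$, $a_-=|S\setminus m|$ and $\Delta=a_++a_-\ge1$. Let $h=n\eta^2/(\sigma_{\min}\lambda_1)$. Then $h\ge\log(dp)\to\infty$ and $8kh\le L\le16kh$. Assumption A4 therefore gives $L+\log n=o(ns^2)$.

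Suppose first that $|U|\eta\le\lambda_1/4$, and work on $\mathcal E(\eta)$. We have $\|\mathbf X_U'\xi\|^2\le n^2\eta^2|U|$ and $|U|\le k-1+\Delta\le k\Delta$. So the two middle terms of (7) sum to at most

$$(K+3h)|U|\le4kh\Delta\le L\Delta/2.$$

By (7) and (10),

$$\log\frac{O_m}{2}\le(a_--a_+)\Big(L+\frac{\log n}{2}\Big)+\frac L2(a_++a_-)-\frac{ns^2a_-}{K},$$

where the last term is zero if $a_-=0$. The coefficient of $a_+$ is at most $-L/2$. So is that of $a_-$, because $ns^2/K\ge2L+\log n$. Hence $O_m\le2q_1^{\Delta/2}$.

Suppose instead that $|U|\eta>\lambda_1/4$. Then $k=o(|U|)$ by (5), and $L|U|\ge2kn\eta/\sigma_{\min}\ge k\sqrt n$. It follows that $2kL+k\log(Kn)=o(L|U|)$. Since $|m|-|S|\ge|U|-2k$ and $|U|\ge\Delta$, Lemma A.3 and (10) give

$$\mathbb E_0[1_{\mathcal E(\eta)}O_m]\le2q_1^{|U|-2k}(Kn)^k\le2q_1^{|U|/2}\le2q_1^{\Delta/2}.\qquad\square$$

### A.1. Proof of Theorem 4.1

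If $\mathcal G\ne\mathcal G_0$, some equation has a wrong support $m$, and the pseudo-posterior probability of that support is at most $O_m$. The map $m\mapsto m\triangle S$ permutes the subsets of $\{1,\dots,dp\}$. Lemma A.1, Corollary A.4 and the binomial theorem therefore yield

$$\begin{aligned}\mathbb E_0\,\pi_{\rm pseudo}(\mathcal G\ne\mathcal G_0\mid\mathcal Y)&\le\mathbb P_0(\mathcal E(\eta)^c)+2p\big\{(1+\sqrt{q_1})^{dp}-1\big\}\\&\le8(dp)^{-17}+4dp^2\sqrt{q_1}\longrightarrow0,\end{aligned}$$

where we used $\sqrt{q_1}\le(dp^2)^{-4}$. Markov's inequality gives convergence in probability. A graph with probability greater than $1/2$ is the unique mode, which completes the proof. □

### A.2. Proof of Remark 4.2

By passing to subsequences, we may assume that either $dp$ is constant or $dp\to\infty$. Lemmas A.1 and A.2 and inequality (10) use neither the divergence of $dp$ nor a lower bound on $\alpha,\beta$.

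*Constant dimension.* Take $\delta=\sqrt\eta$. Then $n\delta^2/B^2=\log(dp)/\eta\to\infty$, so $\mathbb P_0(\mathcal E(\delta))\to1$. Lemma A.2 applies to each of the finitely many $m\ne S$. Martingale differences are orthogonal, so $\mathbb E_0\|\mathbf X'\xi\|^2=n\sigma_0^2\operatorname{tr}\mathbf C_X\le Kn$. The middle terms of (7) are thus $O_{\mathbb P_0}(1)$. By (10) and Assumption A4,

$$\log O_m\le(a_--a_+)\Big(L+\frac{\log n}{2}\Big)-\frac{ns^2a_-}{K}+O_{\mathbb P_0}(1)\le-\frac{\log n}{2}+O_{\mathbb P_0}(1).$$

Hence the finite sum of the odds tends to zero in probability.

*Growing dimension with small $\alpha$ or $\beta$.* Lower bounds on these hyperparameters enter only through Lemma A.3, which is applied when $|U|\eta>\lambda_1/4$. In that case $m$ is nonempty. On $\mathcal E(\eta)$, (4) gives $\|y\|^2/n=\operatorname{Var}(X_i^t)+O(k\eta)$, and $\|\mathbf X_m\|^2\le Kn|m|$. By (3) and (5), $1/(K|m|)\le Q_m\le Kn$.

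Let $f_m^*$ and $f_S^*$ be computed with $\alpha^*=\alpha+1$ and $\beta^*=\beta+1/(n|m|)$. Then

$$\beta^*+Q_m\le(1+K/n)(\beta+Q_m),\qquad\frac{\beta^*+Q_m}{\beta^*+Q_S}\le Kn^2|m|.$$

By (2), $f_m/f_S\le Kn^2|m|\,f_m^*/f_S^*$. The modified prior gives mass at least $(n|m|)^{-K}$ to the interval in the proof of Lemma A.3. That lemma therefore holds for $f_m/f_S$ with an additional factor $(n|m|)^K$. The logarithm of this factor is $o(L|U|)$, since $L\to\infty$ and $L|U|\ge\sqrt n$. Corollary A.4 and the theorem follow as before. □
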